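# AIC for many-regressor time series regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The many-regressor Akaike criterion is derived by conditioning on the regressors. This is not legitimate in time series, where regressors respond to past outcomes. We construct feasible criteria for that case, targeting the mean squared error of the one-step least squares forecast of the observed series. The data are stationary, with short memory, moments of all orders, and non-degenerate errors and regressors. Feedback, conditional heteroskedasticity and misspecification are otherwise unrestricted, and the number of regressors may be any fraction, bounded below one, of the sample size $n$. A criterion that deletes a short forward window estimates the target with bias $n^{-1+o(1)}$. When the regressors are centered and their quadratic forms concentrate, as in large vector autoregressions, it has an asymptotically equivalent closed form with no tuning parameter: a Kolmogorov–Szegő formula in the leverages of the Fourier frequencies. Both criteria are asymptotically optimal over polynomially many models, provided the best excess risk exceeds $1/n$ by a power of $n$. In contrast, AIC, AICc, AICm and leave-one-out cross-validation can lose an arbitrarily large factor.

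**Keywords:** model selection, Akaike information criterion, many regressors, weak exogeneity, forecasting, asymptotic optimality.

## 1 Introduction

The Akaike (1973) information criterion and its corrected version AICc (Hurvich and Tsai 1989) charge a model for its dimension $m$ only. Anatolyev (2026) shows that when $m$ is comparable to the sample size $n$ and the errors are heteroskedastic, the charge should depend on the leverages and the individual variances. His criterion, AICm, requires errors that are independent given all the regressors. He leaves time series open and doubts that even the penalty can be derived there, because one cannot condition on regressors that depend on earlier errors. The obstacle is real: with proportionally many regressors, such feedback makes least squares inconsistent even for a single linear contrast (Mikusheva and Sølvsten 2025).

We solve this problem for stationary short-memory data with moments of all orders and a non-degenerate distribution. No model of the feedback is needed, and no candidate regression has to be even approximately correct.

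The result is simplest when the regressors are centered and their quadratic forms concentrate. Let $p_j$ be the periodogram of the least squares residuals at the $j$th Fourier frequency. Let $h_j$ be the leverage of that frequency, that is, the $j$th diagonal element of the projection matrix in the Fourier basis. We prove that the mean squared forecast error is estimated by

$$\Big(\frac1n\sum_{j=1}^n\frac{p_j}{1-h_j}\Big)\exp\Big(-\frac1n\sum_{j=1}^n\log(1-h_j)\Big).\tag{1.1}$$

Without the concentration condition, the same job is done by a time-domain criterion that deletes a short forward window. Apart from a term common to all models, both criteria have error of order $\sqrt{R/n}+1/n$, up to a factor $n^{o(1)}$, where $R$ is the excess forecast risk. This gives asymptotic optimality over moderately large and really large models together, as long as $nR$ grows like a power of $n$. Under the concentration condition, we also derive the term that feedback adds to the AICm penalty of a correctly specified model.

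Conditioning is replaced by a structural fact. Entry by entry, the residual projection matrix is close to the inverse of a banded matrix whose Cholesky factor is predetermined.

Earlier optimality results for time series concern much smaller fitted models. Shibata (1980), Ing and Wei (2005) and Jirak and Köstenberger (2024) consider autoregressions of order $o(\sqrt n)$. Hsu, Ing and Tong (2019) expand the risk that we study for misspecified models of fixed dimension. In the proportional regime, Atanasov, Zavatone-Veth and Pehlevan (2024) and Luo, Li and Sur (2024) correct generalized cross-validation for dependent rows, under separable or rotationally invariant designs without feedback.

Several of our devices have precedents. Deleting neighboring observations goes back to Burman, Chow and Nolan (1994). Jiang, Barber, Pananjady and Xie (2026) use window deletion and a comparison with cyclic data to obtain prediction intervals for algorithms assumed to be stable. Here stability is proved, to the precision that model selection requires. Hurvich and Zeger (1990) cross-validate regressions over frequencies, with a criterion different from (1.1).

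Section 2 introduces the criteria and states their accuracy. Section 3 treats model selection, and Section 4 concludes. All proofs are in the Appendix.

## 2 Time series AIC

### 2.1 Setup with feedback

Let $\{\varepsilon_t\}$ be IID shocks of any dimension, and let $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$. The row $z_t=(y_t,x_t')'$ is a time-invariant function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$. The function and the shock distribution may change with $n$. The $m\times1$ regressor $x_t$ is $\mathcal F_{t-1}$-measurable, so it may contain lags of $y_t$ and may react to past errors nonlinearly. Define

$$g_t=E[y_t|\mathcal F_{t-1}],\qquad e_t=y_t-g_t,\qquad \sigma^2=E[e_t^2],\qquad \Delta=\min_\beta E(g_t-x_t'\beta)^2 .$$

Let $\beta$ denote the minimizer. The model is correctly specified if $\Delta=0$.

From observations $1,\dots,n$ we form $X$, $y$, $e$, the OLS estimator $\hat\beta$, the matrices $P=X(X'X)^{-1}X'$ and $M=I-P$, and the residuals $\hat e=My$. The target is the *excess forecast risk*

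$$R=E(y_{n+1}-x_{n+1}'\hat\beta)^2-\sigma^2=E(g_{n+1}-x_{n+1}'\hat\beta)^2 .\tag{2.1}$$

The forecast concerns the next value of the same series. Theorem N below shows that an independent replicate cannot be substituted for it.

All our statistics are invariant to nonsingular linear transformations of $x_t$, so we normalize $E[x_tx_t']=I_m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$.

### 2.2 Assumptions

None of the constants below depends on $n$, and $\|\cdot\|_r$ is the $L^r$ norm.

**Assumption 1** *We have $1\le m\le C_mn$ with $C_m<1$, and:*

*(i) $\|y_t\|_r+\sup_{|v|=1}\|v'x_t\|_r\le C_r$ for every $r$, and $E[e_t^2|\mathcal F_{t-1}]\ge c_\sigma>0$;*

*(ii) there are positive integers $k=n^{o(1)}$ such that $\|z_t-E[z_t|\varepsilon_t,\dots,\varepsilon_{t-k}]\|_2\le C_Dn^{-D}$ for every $D$;*

*(iii) for every unit vector $v$ and every finite set of dates $\mathcal T$, the vector $(v'x_t)_{t\in\mathcal T}$ has a density bounded by $C^{|\mathcal T|}$. One regressor may be a constant, in which case this is required only of $v$ that put no weight on it.*

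Part (ii) holds with $k=\lceil\log^2n\rceil$ when dependence decays geometrically. Part (iii) holds, for example, if $v'x_t$ has a uniformly bounded conditional density given its own past. It is used only to bound $(X'X)^{-1}$. Nothing is assumed about sample leverages or sample eigenvalues.

The closed form needs one more condition, a time series counterpart of a balanced design.

**Condition B:** *$E[x_t]=0$, and for every $r$, every lag $j$ and every non-random matrix $A$,*
$$\big\|x_t'Ax_{t+j}-E[x_t'Ax_{t+j}]\big\|_r\le C_r\sqrt m\,\|A\| .$$

A leading example is a stable vector autoregression of fixed order whose dimension may be proportional to $n$. Suppose its moving average coefficients decay geometrically in operator norm and its spectral density matrix is bounded below, both uniformly in $n$. Suppose also that its shocks have independent standardized components with uniformly bounded densities and moments. Let $y_t$ be one coordinate, and let $x_t$ be any selection of at most $C_mn$ entries from a fixed number of lags.

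Then parts (i) and (ii) and Condition B follow from the usual moment inequalities for linear and quadratic forms. For (iii), the spectral density of $v'x_t$ dominates a nonnegative trigonometric polynomial of bounded degree whose mean is bounded below. Its log-integral is therefore bounded below, so the covariance determinant of $(v'x_t)_{t\in\mathcal T}$ is at least $c^{|\mathcal T|}$. The density bound follows because a $d$-dimensional orthogonal projection of independent variables with bounded densities has density at most $C^d$ (Rudelson and Vershynin 2015).

Assumption 1 also admits regressors with a common stochastic volatility factor, for which Condition B generally fails.

### 2.3 Window criterion

Fix integers $b=n^{o(1)}$ with $b>k$, and put $B_t=\{t,\dots,t+b-1\}\cap\{1,\dots,n\}$. Let $\hat\beta_{-B_t}$ be OLS computed without these rows, and define

$$u_t=y_t-x_t'\hat\beta_{-B_t}=\text{first element of }(M_{B_tB_t})^{-1}\hat e_{B_t}.$$

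The deletion removes the rows affected by $e_t$. It keeps the recent past, as a real forecast does. The window criterion and the associated risk estimate are

$$AIC_w=\log\sum_{t=1}^nu_t^2,\qquad F_w=n^{-1}\exp(AIC_w).$$

**Theorem Aw.** *Let Assumption 1 hold. For every $\delta>0$ and all large $n$,*

$$\big|E[F_w]-\sigma^2-R\big|\le n^{\delta-1},\tag{2.2}$$

$$n^{-\delta}\Big(\Delta+\frac mn\Big)\le R+\frac1n\le n^{\delta}\Big(\Delta+\frac mn\Big).\tag{2.3}$$

*Moreover, w.o.p.,*

$$\Big|F_w-\frac{e'e}{n}-R\Big|\le n^\delta\Big(\sqrt{\frac Rn}+\frac1n\Big).\tag{2.4}$$

The term $e'e/n$ is the same for all models. Thus (2.4) says that excess risks are estimated with relative error of about $(nR)^{-1/2}$, whatever the size of the model. The lower bound in (2.3) shows that feedback cannot cancel the cost of estimating many coefficients.

### 2.4 Spectral criterion

Let $\omega_j=2\pi j/n$ and $a_j=(e^{\mathrm i\omega_jt})_{t=1}^n$. Define the frequency leverages and the residual periodogram by

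$$h_j=\frac{a_j^*Pa_j}{n},\qquad p_j=\frac{|a_j^*\hat e|^2}{n},\qquad j=1,\dots,n .$$

They satisfy $\sum_jh_j=m$ and $\sum_jp_j=\hat e'\hat e$. The spectral criterion is $AIC_s=\log(\hat e'\hat e)+pen_{AIC_s}$, where

$$pen_{AIC_s}=\log\frac{\sum_jp_j/(1-h_j)}{\sum_jp_j}-\frac1n\sum_j\log(1-h_j).\tag{2.5}$$

The estimate $F_s=n^{-1}\exp(AIC_s)$ is (1.1). For the population counterpart of the leverages, put $\bar G=E[(X'X)^{-1}]$ and

$$\kappa(\omega)=\sum_{|j|\le k}E[x_t'\bar Gx_{t+j}]\,e^{\mathrm ij\omega}.$$

**Theorem As.** *Let Assumption 1 and Condition B hold. For every $\delta>0$, w.o.p.,*

$$|F_s-F_w|+\max_j\Big|h_j-\frac{\kappa(\omega_j)}{1+\kappa(\omega_j)}\Big|\le n^\delta\frac{\sqrt m}{n}.$$

*In particular, (2.4) holds with $F_s$ in place of $F_w$.*

The criterion involves neither $k$ nor $b$. If the columns of $Z$ are an orthonormal basis for those of $X$, then $nh_j$ is the squared norm of the $j$th row of the discrete Fourier transform of $Z$. So AICs costs one regression and $m+1$ fast Fourier transforms.

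Two special cases help to interpret (2.5). If all $h_j$ equal $m/n$, the penalty is $-2\log(1-m/n)$, that of generalized cross-validation. If all $h_j$ are small, it is approximately $\sum_jh_jp_j/\sum_jp_j+m/n$, which becomes Akaike's $2m/n$ when the residual spectrum is flat.

### 2.5 Relation to AICm

With strictly exogenous regressors, the AICm penalty equals $2E[e'Pe|X]/E[e'Me|X]$. We can evaluate the corresponding unconditional expectations under feedback. Let $\mu_j$ be the Fourier coefficients of $1/(1+\kappa)$, and define

$$\psi=\sum_{j\ge1}\mu_jE[x_{t+j}e_t],\qquad \Omega=\sum_{j\in\mathbb Z}\mu_jE[x_tx_{t+j}'],\qquad \phi=\psi'\Omega^{-1}\psi\ge0 .$$

**Theorem Fs.** *Let Assumption 1 and Condition B hold, and let $\Delta=0$. For every $\delta>0$,*

$$2\frac{E[e'Pe]}{E[e'Me]}=2\,\frac{m\sigma^2+n\phi}{(n-m)\sigma^2-n\phi}+O\Big(n^\delta\frac{\sqrt m}n\Big).$$

Feedback therefore acts like $n\phi/\sigma^2$ additional regressors. The term vanishes if future regressors are uncorrelated with the current error, or if $\kappa$ is constant. A term of this type appears, for linear feedback, in the analysis of the residual variance by Mikusheva and Sølvsten (2025). The criteria AICw and AICs do not require an estimate of it.

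## 3 Asymptotic properties

### 3.1 Asymptotic optimality

Let $Q$ be a set of candidate models for the same $y_t$, not necessarily nested. We attach the argument $q$ to model-specific objects and impose all assumptions uniformly in $q\in Q$.

**Condition Q:** *$|Q|\le n^C$, and $\min_{q\in Q}\{n\Delta(q)+m(q)\}\ge n^{\delta_0}$ for some $\delta_0>0$.*

By (2.3), the second requirement says that $n\min_qR(q)$ grows at least like a power of $n$. Let $\hat q_w$ and $\hat q_s$ minimize AICw and AICs over $Q$.

**Theorem O.** *Let Assumption 1 and Condition Q hold. Then, w.o.p.,*

$$\frac{R(\hat q_w)}{\min_{q\in Q}R(q)}\le1+n^{-\delta_0/3}.$$

*If Condition B also holds, the same is true of $\hat q_s$.*

The candidate set may contain models that are both really large and asymptotically misspecified.

Theorem O evaluates the risk function at the selected model. It does not account for dependence between the selection and the final forecast error. For smoothed weights, in the spirit of Buckland, Burnham and Augustin (1997), we can bound the risk of the forecast actually issued.

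**Theorem Ow.** *Let Assumption 1 and Condition Q hold, and fix $\delta_1\in(0,\delta_0)$. Let the weights $w_q\propto\exp\{-n^{1-\delta_1}F_w(q)\}$ sum to one. Then*

$$E\Big(y_{n+1}-\sum_{q\in Q}w_q\,x_{n+1}(q)'\hat\beta(q)\Big)^2-\sigma^2\le(1+o(1))\min_{q\in Q}R(q).$$

### 3.2 Non-optimality of other criteria

Serial dependence in many regressors defeats the standard criteria even without feedback or heteroskedasticity.

**Theorem N.** *Fix $\gamma\in(0,1)$ and $C>1$. For each of the following statements there is a Gaussian design, with two nested candidates of dimensions $1$ and $\lfloor\gamma n\rfloor$, that satisfies Assumption 1 and Conditions B and Q and for which the statement is true.*

*(a) With probability tending to one, AIC, AICc, AICm with the true variances, and leave-one-out cross-validation select a model whose $R$ is more than $C$ times that of the other.*

*(b) For large $n$, the model that better predicts an independent replicate of the process has $R$ more than $C$ times that of the other.*

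With few regressors, forecasting the same series and forecasting an independent one lead to the same optimality theory (Ing and Wei 2005). Part (b) shows that with many regressors they do not: even exact knowledge of the independent-replicate risk is not enough.

## 4 Concluding remarks

A feasible Akaike-type criterion exists for time series regressions with proportionally many predetermined regressors. In balanced designs it depends on the data only through the residual periodogram and the frequency leverages.

The results are asymptotic and concern one-step forecasts. Assumption 1 excludes unit roots, long memory, dummy regressors other than a constant, and autoregressions with proportionally many lags of a single series. Condition B also excludes the constant. Whether (1.1) remains valid for integrated regressors is a natural next question.

## A Appendix

Put $\nu=\sqrt m/n$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if for all $r$ and $\delta>0$ we have $\|\xi\|_r\le n^\delta a$ for large $n$, uniformly in suppressed indices. Vectors carry the Euclidean norm and matrices the operator norm, unless a bound is said to be entrywise. This notation, and the style of Lemma L, come from random matrix theory (e.g., Erdős, Knowles and Yau 2013).

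The relation $\prec$ is preserved by products, by sums of $n^{o(1)}$ terms, and by maxima over polynomially many terms. It implies that $|\xi|\le n^\delta a$ w.o.p. Conversely, for variables with polynomially bounded $L^r$ norms, events of probability $O(n^{-D})$ for all $D$ can be ignored.

By Assumption 1(i), $x_t\prec\sqrt m$. We also use repeatedly that $x_t'\xi\prec a$ whenever $\xi\prec a$ and $\xi$ is independent of $x_t$. Integrals over frequencies are normalized to total mass one.

### A.1 Auxiliary Lemmas

Let $\tilde z_t=E[z_t|\varepsilon_t,\dots,\varepsilon_{t-k}]$. Interpolation between Assumptions 1(i) and 1(ii) gives $z_t-\tilde z_t\prec n^{-D}$ for every $D$.

**Lemma G.** Under Assumption 1, $X\prec\sqrt n$. Also, $(X_{-J}'X_{-J})^{-1}\prec n^{-1}$ uniformly over non-random sets $J$ of at most $\sqrt n$ deleted rows.

**Proof of Lemma G.** For independent positive semidefinite $m\times m$ matrices $Y_t$, the $L^r$ norm of $\|\sum Y_t\|$ is at most a constant times
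$$\Big\|\sum EY_t\Big\|+(r+\log m)\big\|\max_t\|Y_t\|\big\|_r$$
(Chen, Gittens and Tropp 2012, Theorem A.1). Apply this to $\tilde x_t\tilde x_t'$ on each residue class modulo $k+1$ to get $X\prec\sqrt n$.

Let $n'=n-|J|$, so that $n'-m\ge cn$ for some $c>0$. Take $\epsilon<1/4$ and $\Lambda=\epsilon^{-c/4}$. Suppose that $\|X\|\le\Lambda\sqrt n$ and that the least singular value $s_{\min}$ of $X_{-J}$ is at most $\epsilon\sqrt n$. Then $|X_{-J}v|\le2\epsilon\sqrt n$ for some $v$ in a fixed $(\epsilon/\Lambda)$-net of the sphere, which has at most $(3\Lambda/\epsilon)^m$ points.

If there is a constant regressor, the remaining part of this $v$ has norm at least $1/(4\Lambda)$, since otherwise $|X_{-J}v|\ge\sqrt n/2$. By Assumption 1(iii), each such net point satisfies the inequality with probability at most $(C\Lambda\epsilon)^{n'}$. Hence, for every $r$,
$$\Pr\{s_{\min}\le\epsilon\sqrt n\}\le(C\epsilon^{c/2})^n+\epsilon^{cr/4}E(\|X\|/\sqrt n)^r .$$
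Integrating this tail bound proves the claim. □

**Lemma V.** Let $Z$ be a function of finitely many independent shocks, and let $Z_s$ not depend on $\varepsilon_s$. Then, for $r\ge2$,
$$\|Z-EZ\|_r\le C_r\Big\|\Big(\sum_s|Z-Z_s|^2\Big)^{1/2}\Big\|_r .$$

**Proof of Lemma V.** The martingale differences of $Z$ equal $E[Z-Z_s|\mathcal F_s]-E[Z-Z_s|\mathcal F_{s-1}]$. Apply Burkholder's inequality, and then the inequality of Stein (1970, Chapter IV),
$$\Big\|\Big(\sum_s|E[\xi_s|\mathcal F_s]|^2\Big)^{1/2}\Big\|_r\le C_r\Big\|\Big(\sum_s|\xi_s|^2\Big)^{1/2}\Big\|_r .\qquad\square$$

**Reduction.** Replace $z_t$ by $\tilde z_t$, redefining $g_t$, $e_t$ and $\beta$ accordingly. Also add $\eta I$, with $\eta=n^{-10}$, to every Gram matrix. By Lemma G and the resolvent identity, the new inverses are $O_\prec(n^{-1})$ and differ from the old ones by $O_\prec(n^{-12})$. Hence $P$, $\hat e$, $e$, $u_t$, $h_j$, $\kappa$, $\Delta$, the forecast and $R$ change by $O_\prec(n^{-5})$. The conditional variances remain above $c_\sigma/2$ w.o.p.

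We work with the new objects and drop the tildes. Now row $t$ depends only on $\varepsilon_{t-k},\dots,\varepsilon_t$. We still have $0\le P\le I$, and $X'\hat e=\eta\hat\beta$ is negligible.

**Circular sample.** Let $N=n+b$. Repeat the shocks $\varepsilon_{1-k},\dots,\varepsilon_{N-k}$ with period $N$, and build from them rows indexed by $t$ modulo $N$. Since $b>k$, rows $1,\dots,n+1$ are the actual ones. The joint law is invariant under rotation, and rows more than $k$ apart on the circle use disjoint shocks.

A *subsample* $\mathcal D$ is obtained from the circle by deleting a non-random set of $n^{o(1)}$ rows. The actual sample is the subsample $\mathcal D_0=\{1,\dots,n\}$. In any subsample, write $G=(X'X+\eta I)^{-1}\prec n^{-1}$, and let $B_t$ be the cyclic window $\{t,\dots,t+b-1\}$ intersected with $\mathcal D$. For $J\subset\mathcal D$, the usual deletion identities hold:

$$\begin{aligned}M_{JJ}^{-1}&=I+X_JG_{-J}X_J',& X_JG_{-J}&=M_{JJ}^{-1}X_JG,\\ y_J-X_J\hat\beta_{-J}&=M_{JJ}^{-1}\hat e_J,& \hat\beta-\hat\beta_{-J}&=GX_J'(y_J-X_J\hat\beta_{-J}).\end{aligned}\tag{A.1}$$

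In particular, $M_{JJ}^{-1}=I+O_\prec(m/n)$ when $|J|=n^{o(1)}$. Let $c_t'$ be the first row of $M_{B_tB_t}^{-1}$, so that $u_t=c_t'\hat e_{B_t}$. Put $d_t=u_t-e_t$.

For the actual sample, define $W_t=\{s\in\mathcal D_0:|s-t|\le2k\}$ and the banded matrix
$$K_{ts}=x_t'\bar Gx_s\,1\{|t-s|\le k\}.$$

**Lemma L.** In the actual sample:

(i) $K\prec1$, and $I+K\ge I/2$ w.o.p. On that event, the absolute row sums of $(I+K)^{-1}$ are $O_\prec(1)$.

(ii) For every $a\in\mathbb C^n$, possibly random,
$$\big((I+K)Ma\big)_t=a_t-x_t'G_{-W_t}\sum_{s\notin W_t}x_sa_s+O_\prec(\nu)\max_s|(Ma)_s|.\tag{A.2}$$

(iii) $(I+K)M=I+O_\prec(\nu)$ entrywise.

Under Condition B, all of this also holds with $\bar K=E[K]$ in place of $K$. The matrix $\bar K$ is Toeplitz with symbol $\kappa\ge0$.

**Proof of Lemma L.** We first show that, for all $s$ and $t$,
$$x_t'G_{-W_t}x_s=K_{ts}+O_\prec(\nu).\tag{A.3}$$
If $|t-s|>k$, then $x_t$ is independent of $G_{-W_t}x_s\prec\nu$, and (A.3) follows.

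If $|t-s|\le k$, the pair $(x_t,x_s)$ is independent of $G_{-W_t}$. We may therefore replace it by a copy $(x,x^\dagger)$ that is independent of the whole sample. For any set $J$ of $n^{o(1)}$ rows,
$$x'(G_{-J}-G)x^\dagger=\sum_{i\in J}(x'G_{-J}x_i)(x_i'Gx^\dagger)\prec\nu^2 .$$
Apply Lemma V conditionally on the pair, deleting for each shock the rows that use it. This gives $x'(G-\bar G)x^\dagger\prec\sqrt n\,\nu^2\le\nu$. Together with the case $J=W_t$ of the last display, it proves (A.3).

(i) The entries of $K$ are $O_\prec(m/n)$, so $K\prec1$. Let $\ell=\lceil n^{1/4}\rceil$. The matrix with entries $x_t'\bar Gx_s(1-|t-s|/\ell)_+$ is a Schur product of positive semidefinite matrices. Outside the band, $x_t'\bar Gx_s\prec\nu$. So this matrix differs from $K$ by $O_\prec(\ell^{-1}+\ell\nu)=O_\prec(n^{-1/4})$ in norm, and $I+K\ge I/2$ w.o.p.

If a symmetric matrix has bandwidth $k$ and spectrum in $[1/2,\Lambda]$, the entries of its inverse are at most
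$$C\exp\{-c|t-s|/(k\sqrt\Lambda)\}\tag{A.4}$$
in absolute value (Demko, Moss and Smith 1984). This bounds the row sums.

(ii) The normal equations give
$$GX'a=G_{-W_t}\Big(\sum_{s\notin W_t}x_sa_s+\sum_{s\in W_t}x_s(Ma)_s\Big).$$
Substitute this into $(Ma)_t=a_t-x_t'GX'a$ and use (A.3).

(iii) Take coordinate vectors for $a$ in (A.2), and use (A.3) again.

Under Condition B, $K-\bar K\prec\nu$ entrywise within the band. Also $\bar K=E[X\bar GX']$, and $\kappa$ is a sum of spectral densities of the coordinates of $\bar G^{1/2}x_t$. □

**Lemma S.** Attach to each subsample $\mathcal D$ a vector $a^{\mathcal D}$ that is indexed by its rows and depends only on them. Suppose the entries are $O_\prec(1)$, and that any two such vectors differ on their common rows by $O_\prec(1)$ in Euclidean norm. Then $\theta^{\mathcal D}=G^{\mathcal D}X_{\mathcal D}'a^{\mathcal D}$ satisfies $x_t'\theta^{\mathcal D}\prec1$ for all $t\le N$.

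Moreover, for all subsamples and all $t\le N$,
$$\hat\beta^{\mathcal D}-\hat\beta^{\mathcal D'}\prec\nu,\qquad x_t'(\hat\beta^{\mathcal D}-\beta)\prec\sqrt{m/n}.$$
In particular, all residuals and prediction errors are $O_\prec(1)$.

**Proof of Lemma S.** Clearly $\theta^{\mathcal D}\prec1$. Omit the superscript for $\mathcal D_0$. The middle term in (A.2) equals $x_t'\theta^{\mathcal D_0\setminus W_t}+O_\prec(\sqrt{m/n})$, which is $O_\prec(1)$ by independence. The last term is $O_\prec(1)$ because $|Ma|\le|a|\prec\sqrt n$. By Lemma L(i), $Ma\prec1$ entrywise. Thus $x_t'\theta\prec1$ for $t\le n$.

Next, the normal equations give
$$\theta^{\mathcal D}-\theta=G^{\mathcal D}\Big[\sum_{\mathcal D\setminus\mathcal D_0}x_s(a_s^{\mathcal D}-x_s'\theta)-\sum_{\mathcal D_0\setminus\mathcal D}x_s(a_s-x_s'\theta)+\sum_{\mathcal D\cap\mathcal D_0}x_s(a_s^{\mathcal D}-a_s)\Big].$$
For $\mathcal D\subset\mathcal D_0$ this is $O_\prec(n^{-1/2})$. Given $t>n$, choose such a $\mathcal D$ that is independent of row $t$. Then $x_t'\theta^{\mathcal D}\prec1$, and hence $x_t'\theta\prec1$. The display is therefore $O_\prec(n^{-1/2})$ for every subsample, which proves the first claim.

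For $a=y$ the third sum vanishes, and the display is $O_\prec(\nu)$. Finally,
$$\hat\beta^{\mathcal D}-\beta=G^{\mathcal D}\Big(\sum_{\mathcal D}x_s(y_s-x_s'\beta)-\eta\beta\Big)\prec\sqrt{m/n},$$
since each coordinate of the sum has centered $k$-dependent terms. Use this for a subsample independent of row $t$. Passing to any other subsample changes $x_t'\hat\beta^{\mathcal D}$ by $O_\prec(m/n)$. □

**Lemma C.** On the event $I+K\ge I/2$, let $I+K=LL'$ be the Cholesky factorization. Then, in the actual sample,
$$u_t=L_{tt}(L'\hat e)_t+O_\prec(\nu).$$
Under Condition B, the same holds for the Cholesky factor of $I+\bar K$.

**Proof of Lemma C.** The factor $L$ is lower triangular with bandwidth $k$. The matrix $L^{-1}=L'(I+K)^{-1}$ has absolute row sums $O_\prec(1)$. By Lemma L(iii), $L'M=L^{-1}+O_\prec(\nu)$ entrywise. Hence, for $s\ge t$,
$$L_{tt}(L'M)_{ts}=1\{s=t\}+O_\prec(\nu).$$
Row $t$ of $L'$ is supported in $B_t$. Restrict the display to $s\in B_t$ and multiply by $M_{B_tB_t}^{-1}$. This shows that $c_t'$ equals $L_{tt}$ times that row, up to $O_\prec(\nu)$. Now use $\hat e_s\prec1$. □

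Let $T=\sum_{t\le n}(u_t^2-e_t^2)=nF_w-e'e$, computed in the actual sample. Let $T^\circ=\sum_{t\le N}(u_t^2-e_t^2)$ and $U^\circ=\sum_{t\le N}d_t^2$, computed on the full circle.

**Lemma D.** We have $ET^\circ=EU^\circ=NR$ and $T-T^\circ\prec1$. Both $T^\circ$ and $U^\circ$ equal $NR+O_\prec(\sqrt{n\Delta+m})$.

**Proof of Lemma D.** Deleting $B_{n+1}$ from the circle leaves $\mathcal D_0$, so the circular $u_{n+1}$ is the actual forecast error. Rotation invariance gives the two expectations.

*Effect of a deletion.* Let $J$ be a set of $n^{o(1)}$ rows. Define
$$J^+=\{t:B_t\cap J\ne\emptyset\},\qquad r_J=y_J-X_J\hat\beta_{-J},\qquad \pi_t=\|P_{B_tJ}\|_F .$$
Then $\sum_t\pi_t^2\le b\,\mathrm{tr}P_{JJ}\prec m/n$. A superscript $J$ marks quantities recomputed without $J$. For $t\notin J^+$, (A.1) and Lemma S give
$$u_t^J-u_t=c_t'P_{B_tJ}\big(y_J-X_J\hat\beta_{-(B_t\cup J)}\big)=c_t'P_{B_tJ}r_J+O_\prec(\pi_t^2).\tag{A.5}$$
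The second equality holds because the vector in parentheses differs from $r_J$ by $M_{JJ}^{-1}P_{JB_t}(y_{B_t}-X_{B_t}\hat\beta_{-(B_t\cup J)})$. Also, $(c_t^J-c_t)'$ is the first row of $M_{B_tB_t}^{-1}P_{B_tJ}X_JG_{-(B_t\cup J)}X_{B_t}'$, so it is $O_\prec(\pi_t)$.

These bounds hold in every subsample. Hence the vectors $\zeta=\sum_tu_tc_t$, with $c_t$ extended by zeros, satisfy the hypotheses of Lemma S. It follows that $P\zeta\prec1$ entrywise. Furthermore, $\zeta=\hat e+O_\prec(m/n)$ entrywise and $P\hat e$ is negligible, so $|P\zeta|^2\prec m$.

Let $T_J^\circ=\sum_{t\notin J^+}((u_t^J)^2-e_t^2)$. Expand the squares using (A.5), and restore the terms $t\in J^+$ in the linear part, each of which is $O_\prec(m/n)$. This yields
$$T^\circ-T_J^\circ=-2(P\zeta)_J'r_J+O_\prec(1)\Big(\frac mn+\sum_{t\in J^+}|d_t|\Big).\tag{A.6}$$

*Comparison with the actual sample.* The right side of (A.6) is $O_\prec(1)$. For $J=\{n+1,\dots,N\}$, the sums $T_J^\circ$ and $T$ differ by $b-1$ terms, each $O_\prec(1)$. So $T-T^\circ\prec1$.

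*Concentration.* Rosenthal's inequality for $k$-dependent nonnegative variables gives $\sum_t(g_t-x_t'\beta)^2\prec n\Delta+1$. With Lemma S, $\sum_td_t^2\prec n\Delta+m$. For each shock, let $J$ be the set of rows that use it. Then $T^\circ_J$ does not depend on that shock, and the squares of (A.6) sum over shocks to $O_\prec(n\Delta+m)$. Lemma V gives the claim for $T^\circ$.

The argument for $U^\circ$ is the same, with $\zeta$ replaced by $\sum_td_tc_t$, whose squared norm is $O_\prec(n\Delta+m)$. □

### A.2 Proofs of Theorems

**Proof of Theorem Aw.** Lemma S, applied to row $n+1$, gives
$$|\sqrt R-\sqrt\Delta|\prec\sqrt{m/n}.\tag{A.7}$$
This proves the upper bound in (2.3) and shows that $NR-nR\prec1$. Lemma D then gives (2.2), and also
$$T=nR+O_\prec(\sqrt{n\Delta+m}).$$
It remains to show that $m\prec nR+1$. With (A.7), this implies the lower bound in (2.3), and hence (2.4).

Fix $\delta>0$. Let $\chi_t$ indicate that the leading $t\times t$ block of $I+K$ has its spectrum in $[1/2,n^\delta]$. When $\chi_t=1$, that block and $x_1,\dots,x_t$ determine $L_{tt}$ and row $t$ of $L^{-1}X$, which we call $\breve x_t'$. All these quantities are $\mathcal F_{t-1}$-measurable, so
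$$V=\sum_{t\le n}\chi_t\,\breve x_te_t/L_{tt}$$
is a sum of martingale differences. W.o.p., all $\chi_t$ equal one and all conditional variances exceed $c_\sigma/2$. On that event, $L_{tt}^2\le n^\delta$ and $\sum_t|\breve x_t|^2\ge n^{-\delta}\|X\|_F^2$. Consequently
$$E|V|^2\ge c\,n^{1-2\delta}m .$$

On the same event, Lemma C gives $e_t/L_{tt}=(L'\hat e)_t-d_t/L_{tt}+O_\prec(\nu)$. The first term contributes $(L^{-1}X)'L'\hat e=X'\hat e$ to $V$, which is negligible. Since $L^{-1}X\prec\sqrt n$, we get
$$E|V|^2\le n^{1+\delta}\Big(E\sum_{t\le n}d_t^2+1\Big).$$
Finally, $d_t=g_t-x_t'\hat\beta_{-B_t}$ does not depend on $\varepsilon_t$, so $E[e_td_t]=0$. Thus $E\sum_{t\le n}d_t^2=ET=nR+O_\prec(1)$. Comparing the two bounds on $E|V|^2$ gives $m\prec nR+1$. □

**Proof of Theorem As.** We find the leverages first and then evaluate $F_w$.

*Leverages.* Let $a=a_j$ and $\omega=\omega_j$. In (A.2), with $\bar K$, the middle term is $O_\prec(1)$. It has mean zero, because $x_t$ is centered and independent of the other factors. As in Lemma S, $Ma\prec1$ entrywise.

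The row vector $a^*(I+\bar K)$ equals $(1+\kappa(\omega))a^*$ except in its first and last $k$ entries. Multiply (A.2) by $\bar a_t$, sum over $t$ and take expectations:
$$(1+\kappa(\omega))\,E[a^*Ma]=n+O_\prec(\sqrt m).$$

Now $a^*Ma=\min_\theta\{|a-X\theta|^2+\eta|\theta|^2\}$. Deleting a set $J$ of $n^{o(1)}$ rows lowers this minimum by
$$(Ma)_J^*M_{JJ}^{-1}(Ma)_J=|J|+O_\prec(1)\big(|(Pa)_J|+m/n\big).$$
Also $|Pa|^2\le\|G\|\,|X'a|^2\prec m$, since the rows are centered and $k$-dependent. Apply Lemma V, taking for $Z_s$ the minimum without the rows that use $\varepsilon_s$, plus the number of those rows. This gives $a^*Ma-E[a^*Ma]\prec\sqrt m$. Therefore
$$1-h_j=(1+\kappa(\omega_j))^{-1}+O_\prec(\nu).\tag{A.8}$$

*The window criterion.* Let $I+\bar K=LL'$ and $s^2=\exp\int\log(1+\kappa)$. The number $L_{tt}^2$ is a finite-past prediction variance for the spectral density $1+\kappa$. By the Kolmogorov–Szegő formula, $L_{tt}^2\ge s^2$.

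The matrix $I+\bar K$ is a principal submatrix of the circulant of order $n+k$ with symbol $1+\kappa$. That circulant is at least $I$, so its determinant is at least $\det(I+\bar K)$. The function $\kappa$ is a nonnegative trigonometric polynomial of degree $k$ and size $n^{o(1)}$. Hence $\log(1+\kappa)$ has total variation $n^{o(1)}$, and its Riemann sums have error $n^{-1+o(1)}$. It follows that
$$0\le\sum_t\log(L_{tt}^2/s^2)\prec1,\qquad\text{and so}\qquad\sum_t|L_{tt}^2-s^2|\prec1 .$$

By Lemma C and $\hat e_t\prec1$,
$$nF_w=s^2\,\hat e'(I+\bar K)\hat e+O_\prec(\sqrt m)=s^2\sum_j(1+\kappa(\omega_j))p_j+O_\prec(\sqrt m).\tag{A.9}$$
The second step replaces $\bar K$ by the circulant of order $n$, which changes $O(k^2)$ entries. By (A.8), w.o.p. we may replace $1+\kappa(\omega_j)$ by $1/(1-h_j)$, and $s^2$ by $\exp\{-n^{-1}\sum_j\log(1-h_j)\}$, with relative errors at most $n^\delta\nu$. This proves the stated bound. The last claim follows from (2.3). □

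**Proof of Theorem Fs.** Put $\bar M=(I+\bar K)^{-1}$. Apply (A.4) to $I+\bar K$ and to its doubly infinite version, and use the resolvent identity. There is $\ell=n^{o(1)}$ such that, up to errors $O(n^{-D})$, $\bar M_{ts}$ vanishes for $|t-s|>\ell$ and equals $\mu_{t-s}$ for $\ell<t\le n-\ell$.

Let $\beta^*$ minimize $E[(y-X\theta)'\bar M(y-X\theta)]$ over $\theta$. Since $\bar M\ge n^{-o(1)}I$, we have $\beta^*\prec1$. Set $a=y-X\beta^*$ and $w=\bar Ma$, so that $E[X'w]=0$.

Equation (A.2), applied to $y$, reads $(I+\bar K)\hat e=a-\xi+O_\prec(\nu)$ entrywise, where $\xi_t=x_t'(\hat\beta_{-W_t}-\beta^*)$. Since $\hat e'\hat e-a'\hat e$ is negligible,
$$\hat e'\hat e=a'\bar Ma-w'\xi+O_\prec(\sqrt m).$$

Enlarge $W_t$ to radius $\ell+2k$. By Lemma S the estimator moves by $O_\prec(\nu)$, and the move is independent of $x_t$. So $\xi_t$ also changes by $O_\prec(\nu)$. The new estimator is within $O_\prec(\nu)$ of $\hat\beta$, and it is independent of $w_tx_t$ up to a negligible term. As $|E[w_tx_t]|\prec1$,
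$$E[w'\xi]=E[X'w]'\,E[\hat\beta-\beta^*]+O_\prec(\sqrt m)=O_\prec(\sqrt m).$$

We conclude that
$$\frac{E[\hat e'\hat e]}n=\min_\theta\sum_j\mu_jE\big[(y_t-x_t'\theta)(y_{t+j}-x_{t+j}'\theta)\big]+O_\prec(\nu).$$
The minimum is at least $n^{-o(1)}$, and it may be evaluated for the original process. There $y_t=x_t'\beta+e_t$, the errors are serially uncorrelated, and $E[x_se_t]=0$ for $s\le t$. The minimum therefore equals $\mu_0\sigma^2-\phi$.

By (A.8) and $\sum_jh_j=m$, we have $\mu_0=1-m/n+O_\prec(\nu)$. The theorem follows from $\hat e'\hat e=e'Me$ and $E[e'Pe]=n\sigma^2-E[e'Me]$. □

**Proof of Theorem O.** By (2.3) and Condition Q, $nR(q)\ge n^{\delta_0-o(1)}$ uniformly in $q$. By (2.4) and a union bound, w.o.p.,
$$|F_w(q)-e'e/n-R(q)|\le n^{-2\delta_0/5}R(q)\quad\text{for all }q\in Q .$$
Compare $\hat q_w$ with a minimizer of $R$ to obtain the claim. Theorem As gives the same bound for $F_s$. □

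**Proof of Theorem Ow.** Let $\lambda=n^{\delta_1}$, so that $w_q\propto\exp\{-T(q)/\lambda\}$. Define circular weights $w_q^\circ\propto\exp\{-T^\circ(q)/\lambda\}$. By Lemma D, w.o.p. and uniformly in $q$,
$$w_q\le(1+o(1))w_q^\circ,\qquad T^\circ(q)=(1+o(1))NR(q),\qquad U^\circ(q)=(1+o(1))NR(q),$$
where the $o(1)$ terms have non-random bounds.

The circular $d_{n+1}(q)$ equals $g_{n+1}-x_{n+1}(q)'\hat\beta(q)$, and $w^\circ$ is invariant under rotation of the shocks. By Jensen's inequality, and up to negligible terms, the excess risk of the combined forecast is at most
$$E\sum_qw_qd_{n+1}(q)^2\le(1+o(1))\,E\sum_qw_q^\circ d_{n+1}(q)^2=\frac{1+o(1)}N\,E\sum_qw_q^\circ U^\circ(q).$$
Replace $U^\circ$ by $T^\circ$ and use the entropy bound
$$\sum_qw_q^\circ T^\circ(q)\le\min_qT^\circ(q)+\lambda\log|Q| .$$
The last term is $o(n\min_qR(q))$ because $\delta_1<\delta_0$. □

**Proof of Theorem N.** Let $x_t$ have $m=\lfloor\gamma n\rfloor$ independent centered Gaussian coordinates with a common ARMA spectral density $f$, where $\int f=1$. Let $y_t=x_t'\beta+e_t$, with IID standard normal errors independent of the regressors. Take $\beta_1=0$ and $|\beta|^2=H>0$. Model 1 uses the first regressor, and model 2 uses all of them. The assumptions hold, part (iii) because $\int\log f>-\infty$.

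For model 1, $R(1)\to H$ by (A.7). Its independent-replicate excess risk also tends to $H$. Its residual variance and its cross-validation score tend to $1+H$ in probability.

For model 2, $\kappa=(\mathrm{tr}\,\bar G)f$ up to a negligible error. By (A.8) and $\sum_jh_j=m$, we have $\mathrm{tr}\,\bar G\to\tau$, where $\tau$ solves
$$\int\frac{\tau f}{1+\tau f}=\gamma .$$
The independent-replicate excess risk is $E|\hat\beta-\beta|^2=\mathrm{tr}\,\bar G\to\tau$. Since $E[p_j|X]=1-h_j$, equations (2.2), (A.8) and (A.9) give
$$R(2)\to\exp\Big\{\int\log(1+\tau f)\Big\}-1 .$$

The residual variance $\hat e'\hat e/n$ tends to $1-\gamma$. By Lemma L, $M_{tt}=\bar M_{tt}+o_P(1)$ uniformly in $t$. Hence the $M_{tt}$ are bounded away from zero, and all but $o(n)$ of them tend to $1-\gamma$. The cross-validation score therefore tends to $1/(1-\gamma)$.

(a) Fix $H>\exp\{2\gamma/(1-\gamma)\}$. The three Akaike penalties of model 2 have limits at most $2\gamma/(1-\gamma)$. So all four criteria select model 2 with probability tending to one, whatever $f$ is.

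Take $f(\omega)\propto\cos^{2p}(\omega/2)$. The function $\tau f/(1+\tau f)$ decreases in $|\omega|$, is at most one, and has mean $\gamma$. Hence $\tau f(\gamma\pi/2)\ge\gamma/2$. For $|\omega|\le\gamma\pi/4$ it follows that
$$\tau f(\omega)\ge\frac\gamma2\Big(\frac{\cos(\gamma\pi/8)}{\cos(\gamma\pi/4)}\Big)^{2p}.$$
Thus $\lim R(2)>CH$ for a sufficiently large fixed $p$.

(b) Take $f(\omega)=(1-\rho^2)/|1-\rho e^{\mathrm i\omega}|^2$ with $\rho\in[1/2,1)$, and put $\lambda=\tau(1-\rho^2)$. Then
$$\int\frac{\lambda}{\lambda+|1-\rho e^{\mathrm i\omega}|^2}=\gamma,\qquad \tfrac12|1-e^{\mathrm i\omega}|^2\le|1-\rho e^{\mathrm i\omega}|^2\le4 .$$
So $\lambda$ is bounded away from zero uniformly in $\rho$, and $\lambda\le4\gamma/(1-\gamma)$. In particular, $\tau\to\infty$ as $\rho\to1$. Since $\int\log|1-\rho e^{\mathrm i\omega}|^2=0$, we also have $\lim R(2)\le\lambda+3$.

Choose $H>C\{3+4\gamma/(1-\gamma)\}$, and then choose $\rho$ so that $\tau>H$. The independent-replicate risk favors model 1, while $R(1)>CR(2)$ for large $n$. □

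## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In: Petrov, B. N. and F. Csaki (eds.), *Second International Symposium on Information Theory*, Budapest: Akademiai Kiado, 267-281.

Anatolyev, S. (2026). AIC for many-regressor heteroskedastic regressions. Manuscript, CERGE-EI and New Economic School.

Atanasov, A., Zavatone-Veth, J. A., and Pehlevan, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv preprint.

Buckland, S. T., Burnham, K. P., and Augustin, N. H. (1997). Model selection: An integral part of inference. *Biometrics*, 53, 603-618.

Burman, P., Chow, E., and Nolan, D. (1994). A cross-validatory method for dependent data. *Biometrika*, 81, 351-358.

Chen, R. Y., Gittens, A., and Tropp, J. A. (2012). The masked sample covariance estimator: An analysis using matrix concentration inequalities. *Information and Inference*, 1, 2-20.

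Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 491-499.

Erdős, L., Knowles, A., and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré*, 14, 1837-1926.

Hsu, H.-L., Ing, C.-K., and Tong, H. (2019). On model selection from a finite family of possibly misspecified time series models. *Annals of Statistics*, 47, 1061-1087.

Hurvich, C. M. and Tsai, C.-L. (1989). Regression and time series model selection in small samples. *Biometrika*, 76, 297-307.

Hurvich, C. M. and Zeger, S. L. (1990). A frequency domain selection criterion for regression with autocorrelated errors. *Journal of the American Statistical Association*, 85, 705-714.

Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Annals of Statistics*, 33, 2423-2474.

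Jiang, H., Barber, R. F., Pananjady, A., and Xie, Y. (2026). Leave a window out: Modifying the jackknife for predictive inference in time series. arXiv preprint.

Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

Luo, K., Li, Y., and Sur, P. (2024). ROTI-GCV: Generalized cross-validation for right-rotationally invariant data. arXiv preprint.

Mikusheva, A. and Sølvsten, M. (2025). Linear regression with weak exogeneity. *Quantitative Economics*, 16, 367-403.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015(19), 9594-9617.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Annals of Statistics*, 8, 147-164.

Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.
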